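# No Selection Rule Beats Metropolis–Hastings by More Than $e^{-2}$ in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoding-time policy composition generates several rollouts and returns one of them, aiming to reproduce a target distribution. Independence Metropolis–Hastings (MH) is known to do this at least as well as importance resampling. We determine how much better any other selection rule can do, even if it knows the entire target and proposal. When MH uses $N$ rollouts and its competitor uses $M$, the competitor's largest possible advantage in total variation is exactly
$$(1-1/M)^N\,(M/N)^{N/(N-M)}.$$
At equal budgets this is $e^{-1}(1-1/M)^M$, which increases to $e^{-2}$. The same extremal example gives the sharp constant for every metric $f$-divergence. In the KL-regularized objective, no rule gains more than $1/4$ nat over MH at the same budget, while a gain of $0.114$ nats is possible. We also show that MH is asymptotically optimal in KL at the critical budget for long responses.

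## 1 Introduction

A weighted product of language-model policies is difficult to sample directly. A practical correction draws complete responses from a locally normalized decoder, records their importance weights, and selects one. Generating the responses is expensive and selecting among them is cheap, so it is natural to look for the best selection rule.

Kurennoy, Yarullin, and Reid (2026), henceforth KYR, prove that independence MH is never worse than sampling-importance-resampling (SIR) in any $f$-divergence. They also show that MH is minimax in total variation (TV) under a bound on the density ratio. These results do not say how far MH is from the best rule on a given instance. Other rules can be strictly better, and a rule that knows the normalizer can be exact where MH is biased.

We compare MH with an *oracle*, which knows the instance and selects optimally from its pool. Our central result is that *on every instance and at every budget, the oracle's TV error is within $e^{-2}$ of MH's, and this constant cannot be reduced.* We make three contributions.

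1. We compute the **exact worst-case gap between MH and the oracle for every pair of budgets** (Theorem 1). The worst target is the law of the best of $M$ draws.

2. We prove that **MH preserves the convex order of likelihood ratios** (Proposition 1). This gives the sharp gap for every metric $f$-divergence, and the sharp bound on every $f$-divergence when the oracle is exact (Theorem 2).

3. We bound the **oracle's advantage in the KL objective by $1/4$ nat**, although both KL errors can be arbitrarily large (Theorem 3). The advantage vanishes in the critical regime, where KYR establish optimality only in TV (Corollary 1).

## 2 Selecting from a pool of rollouts

An *instance* is a pair of strictly positive laws on a finite set: a proposal $q$ and a target $p$. We write $W=p/q$ for the importance weight. MH starts from a draw from $q$ and makes $N-1$ further independent proposals, moving from $y$ to $y'$ with probability $\min\{1,W(y')/W(y)\}$. It needs $W$ only up to a constant. Its output law is $H_N$.

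A *selector* with budget $M$ returns one of $M$ iid draws from $q$. It may randomize and may depend arbitrarily on $p$ and $q$. Let $\mathcal S_M$ be the set of output laws of such selectors. We take $M\ge2$ throughout, since $\mathcal S_1=\{q\}$. A selector must return a point of $A$ if its whole pool lies in $A$, so
$$\mathcal S_M\subseteq\mathcal C_M:=\{\nu:\ \nu(A)\ge q(A)^M\text{ for every set }A\}.\tag{1}$$
Every $\nu\in\mathcal C_M$ is positive, and taking complements gives $\nu\le Mq$. Our upper bounds use no property of selectors other than (1).

For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let $D_f(\nu\|p)=\mathbb E_p f(\nu/p)$. The choice $f(x)=(x-1)_+$ gives TV.

**Example 1.** Let $q=(1/2,1/2)$, $p=(1/4,3/4)$, and $M=N=2$. SIR returns the second response with probability $5/8$, and MH returns it with probability $2/3$. Their TV errors are $1/8$ and $1/12$. Always choosing the heavier candidate gives probability $3/4$ and is exact.

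**Relation to policy composition.** Every instance can be realized by two equally weighted policies on two tokens, as in Appendix B.2 of KYR. Both policies draw a first token $y$ from $q$. Their second-token laws are $(\theta_y,1-\theta_y)$ and $(1-\theta_y,\theta_y)$, where $2\sqrt{\theta_y(1-\theta_y)}=W(y)/\max W$. The local decoder and the product target are then $q$ and $p$ with an independent fair bit appended. All our examples are therefore composition problems.

**Optimization interpretation.** The consensus and KL-regularized reward objectives of KYR satisfy $J(p)-J(\nu)=\lambda\,\mathrm{KL}(\nu\|p)$. Here $\lambda=1$ for consensus, and $\lambda$ is the regularization coefficient for rewards with exact specialists. A bound on $\mathrm{KL}(H_N\|p)-\mathrm{KL}(\nu\|p)$ thus limits the objective gain from replacing MH by $\nu$.

## 3 Theoretical analysis of the oracle gap

### 3.1 The exact gap in total variation

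Define
$$R(N,M)=\Big(1-\frac1M\Big)^N\Big(\frac MN\Big)^{N/(N-M)},$$
where the last factor is read as $e^{-1}$ when $N=M$.

**Theorem 1 (Exact oracle gap).** *For all integers $N\ge1$ and $M\ge2$,*
$$\sup_{(q,p)}\Big\{\|H_N-p\|_{\rm TV}-\inf_{\nu\in\mathcal S_M}\|\nu-p\|_{\rm TV}\Big\}=R(N,M).$$

*Proof idea.* A single law $\nu^*\in\mathcal C_M$ is closest to $p$ in every $f$-divergence. Its weights are flatter than those of $p$, so aiming MH at $\nu^*$ can only move the output away from $p$. By the triangle inequality, it then suffices to treat targets in $\mathcal C_M$. Proposition 1 below shows that the worst such target is the best-of-$M$ law. Appendices A.1–A.4 give the details. ∎

At equal budgets the gap is less than $e^{-2}\approx0.135$. For $N=CM$ with $C>1$, it is less than $e^{-C}C^{-C/(C-1)}$. With three times the budget, MH is within $0.01$ of the oracle on every instance.

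### 3.2 Convex order and other divergences

Let $\omega$ be a positive random variable with mean $1$. Define
$$B(u)=\mathbb E(\omega-u)_+,\qquad I(u)=N\int_0^uB(s)^{N-1}\,ds,\qquad \mathcal T_N\omega=I(\omega),\tag{2}$$
with $0^0=1$. For an instance, take $\omega=q(Y)/p(Y)$ with $Y\sim p$. Then
$$B(u)=\max_A\{q(A)-u\,p(A)\},\qquad \frac{H_N(Y)}{p(Y)}=\mathcal T_N\omega.\tag{3}$$
The second identity is the known formula for the MH output law, recalled in Appendix A.1. Thus $\mathcal T_N$ maps the likelihood ratio before correction to the likelihood ratio after it.

**Proposition 1 (MH preserves the convex order).** *For every $u\ge0$,*
$$\mathbb E\big(\mathcal T_N\omega-I(u)\big)_+=B(u)^N.\tag{4}$$
*If $\tilde\omega$ is another positive variable with mean $1$ and $B\le\tilde B$ pointwise, then $\mathbb Ef(\mathcal T_N\omega)\le\mathbb Ef(\mathcal T_N\tilde\omega)$ for every convex $f$ on $(0,\infty)$.*

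*Proof.* See Appendix A.1. ∎

For example, merging responses in both $p$ and $q$ cannot increase any $f$-divergence error of MH. This is not ordinary data processing, because MH uses different weights on the merged instance.

For $K\ge2$ and $0<t<1$, put
$$h_{N,K}(t)=1+\Big(1-\frac1K\Big)^N\Big(N\int_t^1s^{N-K-1}\,ds-1\Big),$$
$$\Gamma_f(N,K)=\int_0^1f\big(h_{N,K}(t)\big)\,Kt^{K-1}\,dt.$$
We will see that $h_{N,K}=H_N/p$ when $q$ is uniform on $(0,1)$ and $p$ is the law of the largest of $K$ draws from $q$.

**Theorem 2 (Sharp constants for other divergences).** *Let $N\ge1$ and $M\ge2$.*

*(a) For every $f$, the supremum of $D_f(H_N\|p)$ over instances with $p\in\mathcal S_M$ is $\Gamma_f(N,M)$.*

*(b) If $\mathsf d=D_f^{\alpha}$ satisfies the triangle inequality for some $\alpha>0$, then*
$$\sup_{(q,p)}\Big\{\mathsf d(H_N,p)-\inf_{\nu\in\mathcal S_M}\mathsf d(\nu,p)\Big\}=\Gamma_f(N,M)^{\alpha}.$$

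*Proof.* See Appendix A.4. ∎

Part (b) covers the Hellinger and Jensen–Shannon distances. At equal budgets,
$$\Gamma_f(M,M)=\mathbb E f\big(1+(1-1/M)^M(X-1)\big),\qquad X\sim\mathrm{Exp}(1).$$
In particular, if some selector is exact with $M$ rollouts, then $\chi^2(H_M\|p)\le(1-1/M)^{2M}$.

### 3.3 Objective gap guarantee

KL requires a different argument. It has no triangle inequality, and a rare choice of a response with tiny target probability can be arbitrarily costly. Indeed, KYR show that a bounded density ratio gives no uniform bound on the KL error of any selector. The difference between MH and the oracle is nevertheless bounded. Write
$$\kappa(N,M)=\sup_{(q,p)}\Big\{\mathrm{KL}(H_N\|p)-\inf_{\nu\in\mathcal S_M}\mathrm{KL}(\nu\|p)\Big\}.$$

**Theorem 3 (Oracle gap in KL).** *For $N\ge M\ge2$,*
$$\kappa(N,M)\le\min\Big\{\frac14,\ \frac{2(M-1)}N\Big(1-\frac1M\Big)^N\Big\}.$$
*Conversely, with $c_M=(1-\frac1{2M})^M$,*
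$$\kappa(M,M)\ge c_M-\frac12+\frac{(2c_M-1)^2}6,\tag{5}$$
*and the right-hand side exceeds $0.114$ for large $M$.*

*Proof.* See Appendix A.5. ∎

Theorem 2(a) and Pinsker's inequality also give $\kappa(N,M)\ge2R(N,M)^2$. Hence, in both TV and KL, MH needs $\Theta(M\log(1/\varepsilon))$ rollouts to come within $\varepsilon$ of the budget-$M$ oracle on all instances.

### 3.4 Critical budgets for long responses

Consider instances $(q_n,p_n)$ and budgets $M_n\ge2$ such that, for some $c>0$,
$$p_n\{W_n\le xM_n\}\longrightarrow c\qquad\text{for every fixed }x>0.\tag{6}$$
This includes the setting of Theorem 3 in KYR. There, $(\log W_n-d_n)/s_n$ converges under $p_n$ to a law with distribution function $\Psi$, where $s_n\to\infty$. The ratio $(\log M_n-d_n)/s_n$ tends to a continuity point $b$ with $0<\Psi(b)<1$, so (6) holds with $c=\Psi(b)$.

**Corollary 1 (KL optimality at the critical budget).** *Under (6),*
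$$\mathrm{KL}(H_{M_n}\|p_n)-\inf_{\nu\in\mathcal S_{M_n}}\mathrm{KL}(\nu\|p_n)\longrightarrow0.$$

*Proof.* See Appendix A.6. ∎

No condition on the lower tail of the weights is needed. The conclusion holds even if both terms diverge.

## 4 Numerical values and scope

The table evaluates the formulas above.

| Oracle budget $M$ | 2 | 3 | 9 | 17 | $\infty$ |
|---|---|---|---|---|---|
| Exact TV gap, $N=M$ | 0.0920 | 0.1090 | 0.1274 | 0.1313 | 0.1353 |
| Exact TV gap, $N=2M$ | 0.0156 | 0.0219 | 0.0300 | 0.0318 | 0.0338 |
| Exact TV gap, $N=3M$ | 0.0030 | 0.0050 | 0.0080 | 0.0087 | 0.0096 |
| KL lower bound (5) | 0.0651 | 0.0828 | 0.1042 | 0.1089 | 0.1141 |

On GSM8K with 17 rollouts, KYR certify average consensus gains for MH of at least 0.742 to 1.644 nats, depending on the composition weights. By Theorem 3, no other way of selecting from those pools could add more than 0.25 nats. On their confidence event, MH therefore obtains at least 74% of the gain available to any selector.

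Our results concern selection among iid complete rollouts. They do not limit methods that change the proposal or search over prefixes. The constants in Theorems 1 and 2 are exact. For KL we prove only $0.114<\sup_M\kappa(M,M)\le0.25$, and the exact value remains open.

## 5 Related work

**Finite-budget selection.** Block and Polyanskiy (2023) study minimax TV error over classes of instances. KYR and Shin, Pang, and Jun (2026) identify MH with the priority rule of Duffield, Lund, and Thorup (2007). Both papers prove its dominance over SIR and its minimax optimality for bounded weights. Liu, Wan, and Gündüz (2026) prove geometric convergence of the same rule for reward tilting.

The closest earlier bounds are Proposition 3 of KYR and Theorem 1 of Shin et al., which control MH's TV error by a clipping error plus a rejection probability. Clipping at level $M$ bounds the equal-budget oracle gap by $\max_x\min\{x,e^{-x}\}\approx0.57$. Theorem 1 replaces this by the exact value. We know of no earlier instance-independent bound on the oracle gap in KL. The universal bounds of Phan, Mackey, and Alvarez-Melis (2026) concern divergences from the proposal.

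**Attainable output laws.** The inequalities in (1) are those that Border (1991) uses to characterize reduced-form auctions. Our construction of $\nu^*$ is a case of ironing (Myerson, 1981) and of the lexicographically optimal base of Fujishige (1980). We include a direct proof. Lemma 3 extends the clipping lemma of KYR and uses their coupling and supporting-line argument.

**Ordering Markov chains.** Formula (3) goes back to Smith and Tierney (1996). Andrieu and Vihola (2016) use the convex order of weights to compare acceptance rates and asymptotic variances of pseudo-marginal chains. Proposition 1 compares the laws of independence samplers after finitely many steps.

## 6 Conclusion

At a fixed rollout budget, replacing MH by any other selector reduces TV error by less than $e^{-2}$ and KL error by at most $1/4$ nat. The TV constant is approached by two-token composition problems on which plain best-of-$M$ selection is exact. Larger improvements require more rollouts or a different way of generating them.

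## A Proofs of the main results

We use one external result.

**Priority representation** (KYR, Lemma 2). *Let $Y_1,\dots,Y_N$ be iid from $q$, and let $U_1,\dots,U_N$ be iid uniform on $(0,1)$, independent of them. Almost surely a unique index $J$ maximizes $W(Y_j)/U_j$, and $Y_J$ has law $H_N$.*

### A.1 The MH transform and proof of Proposition 1

For an instance, $B(u)=\sum_y(q(y)-up(y))_+$. This gives the first identity in (3) and shows that $B(u)=\Pr\{U_j/W(Y_j)>u\}$. Conditioning on the winning candidate and its uniform variable gives
$$H_N(y)=Nq(y)\int_0^1B\big(x/W(y)\big)^{N-1}dx=p(y)\,I\big(1/W(y)\big),$$
which is the second identity.

*Proof of Proposition 1.* The function $B$ is Lipschitz and tends to $0$ at infinity, with $B'(s)=-\Pr\{\omega>s\}$ almost everywhere. Since $I$ is nondecreasing, Tonelli's theorem gives
$$\mathbb E\big(I(\omega)-I(u)\big)_+=\int_u^\infty NB(s)^{N-1}\Pr\{\omega>s\}\,ds=B(u)^N.$$
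This is (4). At $u=0$ it shows that $\mathbb E\,\mathcal T_N\omega=1$.

Now suppose $B\le\tilde B$, so that $I\le\tilde I$. We claim that
$$\mathbb E(\mathcal T_N\omega-\gamma)_+\le\mathbb E(\mathcal T_N\tilde\omega-\gamma)_+\qquad\text{for all }\gamma\ge0.$$
If $\gamma$ is outside the range of $I$, the left-hand side is $0$. Otherwise $\gamma=I(u)$, and by continuity $\gamma=\tilde I(\tilde u)$ for some $\tilde u\le u$. The claim then follows from (4) and $B(u)\le\tilde B(u)\le\tilde B(\tilde u)$.

Because the means agree, the comparison also holds for the functions $x\mapsto(\gamma-x)_+$. A convex function on $(0,\infty)$ is an affine function plus a nonnegative mixture of functions of these two types, which completes the proof. ∎

### A.2 The extremal instances

For $K\ge2$, let $q_n$ be uniform on $\{1,\dots,n\}$ and let
$$p_{n,K}(i)=(i/n)^K-((i-1)/n)^K.$$
This is the law of the largest of $K$ draws from $q_n$, so $p_{n,K}\in\mathcal S_K$. For the continuous limit, let $T$ have density $Kt^{K-1}$ on $(0,1)$ and set $\omega_K=1/(KT^{K-1})$. Write $B_K$ and $I_K$ for the functions (2) associated with $\omega_K$.

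**Lemma 1 (Best-of-$K$ targets).** *We have*
$$B_K(u)=\max_{0\le t\le1}(t-ut^K),\qquad\mathcal T_N\omega_K=h_{N,K}(T),\qquad\mathbb E(\mathcal T_N\omega_K-1)_+=R(N,K).$$
*On the instances $(q_n,p_{n,K})$, every $f$ satisfies $\liminf_nD_f(H_N\|p_{n,K})\ge\Gamma_f(N,K)$.*

*Proof.* The first formula follows from $B_K(u)=\int_0^1(1-uKt^{K-1})_+\,dt$. Put $a=1-1/K$ and $u_t=1/(Kt^{K-1})$. Then $B_K(u)=1-u$ for $u\le1/K$, and $B_K(u_t)=at$ for $0<t\le1$. Since $du_s/ds=-as^{-K}$,
$$I_K(u_t)=1-a^N+N\int_t^1(as)^{N-1}as^{-K}\,ds=h_{N,K}(t).$$
This equals $1$ at $t_0=(K/N)^{1/(N-K)}$, or at $t_0=e^{-1/K}$ if $N=K$. Identity (4) at $u=u_{t_0}$ gives
$$\mathbb E(\mathcal T_N\omega_K-1)_+=(at_0)^N=R(N,K).$$

The variable $\lceil nT\rceil$ has law $p_{n,K}$. The ratio $\omega^{(n)}=(q_n/p_{n,K})(\lceil nT\rceil)$ converges almost surely to $\omega_K$. By (3), its function $B$ is the maximum of $t-ut^K$ over $t\in\{0,1/n,\dots,1\}$, which is within $1/n$ of $B_K(u)$. Hence $\mathcal T_N\omega^{(n)}\to\mathcal T_N\omega_K$ almost surely. Subtracting a supporting line at $1$ makes $f$ nonnegative without changing any of the expectations, and Fatou's lemma gives the last claim. ∎

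### A.3 The oracle law and flatter weights

**Lemma 2 (A common minimizer).** *There is a law $\nu^*\in\mathcal C_M$ that minimizes every $D_f(\cdot\|p)$ over $\mathcal C_M$. Its weight $\sigma=\nu^*/q$ satisfies*
$$W(y)\le W(y')\quad\Longrightarrow\quad\sigma(y)\le\sigma(y')\ \text{ and }\ \frac{\sigma(y)}{W(y)}\ge\frac{\sigma(y')}{W(y')}.\tag{7}$$

*Proof.* **Step 1: Construct the law.** Label the responses $1,\dots,n$ so that $W$ is nondecreasing. Let $t_i$ and $P_i$ be the masses of $\{1,\dots,i\}$ under $q$ and $p$. Take the least concave majorant of the points $(P_i,t_i^M)$, $0\le i\le n$, and let $F_i$ be its value at $P_i$. Set $\nu^*_i=F_i-F_{i-1}$. These numbers sum to $1$. The slopes $\nu_i^*/p_i=\sigma_i/W_i$ are nonincreasing, and they can change between $i$ and $i+1$ only if $F_i=t_i^M$.

**Step 2: Check monotonicity.** We have $\sigma_1>0$ because $F_1\ge t_1^M$. Suppose $\sigma_i>0$. If the slope does not change after $i$, then $\sigma_{i+1}=\sigma_iW_{i+1}/W_i\ge\sigma_i$. Otherwise $F_i=t_i^M$, and convexity of $t^M$ gives
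$$\sigma_i\le\frac{t_i^M-t_{i-1}^M}{t_i-t_{i-1}}\le\frac{t_{i+1}^M-t_i^M}{t_{i+1}-t_i}\le\sigma_{i+1}.$$
Thus $\sigma$ is positive and nondecreasing. The two monotonicity properties force $\sigma$ to agree on tied weights, so (7) holds.

**Step 3: Check feasibility.** Let $G$ interpolate the points $(t_i,F_i)$ linearly. Since $F_i\ge t_i^M$ and $t^M$ is convex, $G(t)\ge t^M$. Since $\sigma$ is nondecreasing, every set $A$ satisfies $\nu^*(A)\ge G(q(A))$. Hence $\nu^*\in\mathcal C_M$.

**Step 4: Check optimality.** Put $g_i=f'_+(\nu_i^*/p_i)$. For $\nu\in\mathcal C_M$, convexity and summation by parts give
$$D_f(\nu\|p)-D_f(\nu^*\|p)\ge\sum_ig_i(\nu_i-\nu_i^*)=\sum_{i<n}(g_i-g_{i+1})\big(\nu\{1,\dots,i\}-F_i\big).$$
Each factor $g_i-g_{i+1}$ is nonnegative. When it is positive, $F_i=t_i^M\le\nu\{1,\dots,i\}$. The sum is therefore nonnegative. ∎

**Lemma 3 (Flatter weights do not help MH).** *Let $H_N^*$ be the output law of MH on the instance $(q,\nu^*)$. Then $D_f(H_N\|p)\le D_f(H_N^*\|p)$ for every $f$.*

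*Proof.* Run the priority rules for $W$ and $\sigma$ on the same candidates and uniforms, with winners $i$ and $j$ respectively. If $i\ne j$, then almost surely
$$\frac{W(Y_i)}{U_i}>\frac{W(Y_j)}{U_j},\qquad\frac{\sigma(Y_j)}{U_j}>\frac{\sigma(Y_i)}{U_i}.$$
These give $(\sigma/W)(Y_j)>(\sigma/W)(Y_i)$, so $W(Y_i)>W(Y_j)$ by (7).

By (3), $H_N/p$ is a nonincreasing function of $W$, and hence so is $g=f'_+(H_N/p)$. The coupling gives $\mathbb E_{H_N}g\le\mathbb E_{H_N^*}g$. By convexity,
$$D_f(H_N^*\|p)-D_f(H_N\|p)\ge\mathbb E_{H_N^*}g-\mathbb E_{H_N}g\ge0.\qquad∎$$

### A.4 Proofs of Theorems 1 and 2

Suppose first that $p\in\mathcal C_M$. By (3) and Lemma 1,
$$B(u)\le\max_A\{q(A)-u\,q(A)^M\}\le B_M(u).$$
Proposition 1 then gives
$$D_f(H_N\|p)\le\Gamma_f(N,M)\qquad\text{whenever }p\in\mathcal C_M.\tag{8}$$
This is the upper bound in Theorem 2(a).

For an arbitrary target, apply Lemma 3, the triangle inequality, and (8) for the instance $(q,\nu^*)$:
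$$\mathsf d(H_N,p)\le\mathsf d(H_N^*,p)\le\mathsf d(H_N^*,\nu^*)+\mathsf d(\nu^*,p)\le\Gamma_f(N,M)^\alpha+\mathsf d(\nu^*,p).$$
By Lemma 2 and (1), the last term is at most $\inf_{\nu\in\mathcal S_M}\mathsf d(\nu,p)$. This is the upper bound in Theorem 2(b).

On $(q_n,p_{n,M})$, the oracle has zero error. Lemma 1 therefore gives the matching lower bounds in both parts. Theorem 1 is part (b) with $f(x)=(x-1)_+$ and $\alpha=1$, for which Lemma 1 gives $\Gamma_f(N,M)=R(N,M)$. ∎

### A.5 Proof of Theorem 3

Fix $N\ge M\ge2$ and $\nu\in\mathcal C_M$. Write $H=H_N$, $\omega=q/p$, and
$$\Delta=\mathrm{KL}(H\|p)-\mathrm{KL}(\nu\|p).$$
We use the decomposition $\mathrm{KL}(\mu\|p)=\mathbb E_\mu\log\omega+\mathrm{KL}(\mu\|q)$ and compare both terms along the level sets of $\omega$.

**Step 1: Parametrize the level sets.** For $u>0$, set
$$A_u=\{\omega>u\},\qquad\eta(u)=\frac{I(u)}u,\qquad z(u)=\frac{NB(u)^{N-1}}{\eta(u)}.$$
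The function $B$ is continuous and nonincreasing, satisfies $B(u)<B(0)=1$, and vanishes for large $u$. Hence $0\le z<1$, and $\eta$ decreases strictly from $N$ to $0$, with
$$\frac{d\eta}\eta=-(1-z)\frac{du}u.\tag{9}$$
We may therefore regard $B$ and $z$ as functions of $\eta$.

By (3), $H/q=\eta(\omega)$, so $A_u=\{H<\eta(u)q\}$. The definition of $B$ gives $q(A_u)=B+u\,p(A_u)$, and (4) gives $H(A_u)=B^N+I(u)\,p(A_u)$. Consequently,
$$\sum_y(\eta q-H)_+=\eta\,q(A_u)-H(A_u)=\eta B-B^N.\tag{10}$$

**Step 2: Combine the two terms.** For a law $\mu$, let $e_\mu(\eta)=\sum_y(\mu-\eta q)_+$. Define
$$\delta(\eta)=e_\nu(\eta)-e_H(\eta)=\sum_y(\eta q-\nu)_+-\sum_y(\eta q-H)_+.$$
This function vanishes near $0$ and for $\eta\ge N$. It is nonpositive for $\eta\ge M$, because $\nu\le Mq$. The identity
$$x\log x-x+1=\int_0^1(\eta-x)_+\frac{d\eta}\eta+\int_1^\infty(x-\eta)_+\frac{d\eta}\eta$$
and (9) give
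$$\mathrm{KL}(\nu\|q)-\mathrm{KL}(H\|q)=\int_0^N\delta\,\frac{d\eta}\eta=\int_0^\infty(1-z)\,\delta\,\frac{du}u.$$
For the other term,
$$\mathbb E_H\log\omega-\mathbb E_\nu\log\omega=\int_0^\infty\big(H(A_u)-\nu(A_u)\big)\frac{du}u.$$
By (10),
$$H(A_u)-\nu(A_u)=\eta\,q(A_u)-\nu(A_u)-\sum_y(\eta q-H)_+\le\delta.$$
Subtracting the two integrals and changing variables again gives
$$\Delta\le\int_0^M\frac{z\,\delta_+}{1-z}\,\frac{d\eta}\eta.\tag{11}$$
Points with $z=0$ contribute nothing, so we assume $z>0$ below.

**Step 3: Use the coverage constraint.** Fix $0<\eta<M$. For $K\in\{M,N\}$, put $\tau_K=(\eta/K)^{1/(K-1)}$ and $b_K=(1-1/K)\tau_K$. Then
$$\max_{0\le t\le1}(\eta t-t^K)=\eta\tau_K-\tau_K^K=\eta b_K,$$
and in particular $b_M\le b_N$. Since $\nu\in\mathcal C_M$, we have $\sum_y(\eta q-\nu)_+\le\eta b_M$. With $L(x)=\eta x-\eta B+B^N$, equation (10) yields
$$\delta\le L(b_M)\le L(b_N).$$
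The substitution $w=Ns^{N-1}/\eta$ gives
$$
\begin{aligned}
L(b_N)&=\int_B^{\tau_N}(\eta-Ns^{N-1})\,ds
=\frac{\eta\tau_N}{N-1}\int_z^1\frac{1-w}w\,w^{1/(N-1)}\,dw\\
&\le\frac{\eta\tau_N}{N-1}\,(z-1-\log z).
\end{aligned}\tag{12}
$$
Since $-\log z\le(1-z)/\sqrt z$ on $(0,1)$,
$$0\le\frac{zL(b_N)}{1-z}\le\frac{\eta\tau_N}{N-1}\,(\sqrt z-z)\le\frac{\eta\tau_N}{4(N-1)}.\tag{13}$$
Finally, $\int_0^N(\eta/N)^{1/(N-1)}d\eta=N-1$, so (11) gives $\Delta\le1/4$.

**Step 4: Obtain the exponential bound.** We claim that $zL(b_M)/(1-z)\le2b_M^N$.

If $z\le1/2$, use $z\eta=NB^{N-1}$ and the arithmetic–geometric mean inequality:
$$zL(b_M)=Nb_MB^{N-1}-(N-z)B^N\le b_M^N.$$

If $z>1/2$, consider $\chi(x)=zL(x)/(1-z)-2x^N$ on $[0,b_N]$. Its derivative is at least $\eta-2\eta(1-1/N)^{N-1}\ge0$. By (13) and $\eta\tau_N=N\tau_N^N$,
$$\chi(b_M)\le\chi(b_N)\le\tau_N^N\Big[\frac N{4(N-1)}-2\Big(1-\frac1N\Big)^N\Big]\le0.$$
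The last inequality holds because $N/(4(N-1))\le1/2$ and $(1-1/N)^N\ge1/4$.

This proves the claim, and (11) gives
$$\Delta\le2\int_0^Mb_M^N\,\frac{d\eta}\eta=\frac{2(M-1)}N\Big(1-\frac1M\Big)^N.$$

**Step 5: Construct the lower bound.** Take $N=M$ and the instance $(q_n,p_{n,2M})$. Let the competitor return the largest of its $M$ candidates, so that its law is $p_{n,M}$.

In the continuous limit, use the coordinate $s=t^M$. The competitor is then uniform and the target has density $2s$. Since $h_{M,2M}(t)=1-2c_M+c_M/s$, MH has density
$$g(s)=1+k(1-2s),\qquad k=2c_M-1\in(0,1).$$
Apply Lemma 1 to MH's divergence and the data-processing inequality to the competitor's. This gives
$$\kappa(M,M)\ge\int_0^1g\log\frac g{2s}\,ds-\int_0^1\log\frac1{2s}\,ds=\int_0^1g\log g\,ds+\frac k2.$$
Pairing $s$ with $1-s$ and using $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$ shows that the last integral is at least $k^2/6$. This proves (5). As $c_M\to e^{-1/2}$, the bound tends to $0.11409\ldots$ ∎

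### A.6 Proof of Corollary 1

**Step 1: Refine the KL bound.** Take $N=M$ in Appendix A.5 and write $\eta=Mv$. We have $z-1-\log z\le(1-z)^2/(2z)$ and $\eta\tau_M/(M-1)\le2v$. Hence (12) gives $\delta_+\le v(1-z)^2/z$. Also $\delta_+\le e_\nu(Mv)$. Substituting the geometric mean of these two bounds into (11) yields
$$\mathrm{KL}(H_M\|p)-\mathrm{KL}(\nu\|p)\le\int_0^1\sqrt{\frac{e_\nu(Mv)}v}\,dv\qquad\text{for all }\nu\in\mathcal C_M.\tag{14}$$
We apply this to $\nu^*$ and suppress the index $n$. Since $e_{\nu^*}\le1$, dominated convergence shows that the right-hand side tends to $0$ if $e_{\nu^*}(Mv)\to0$ for each fixed $v\in(0,1)$.

**Step 2: Bound the oracle's weights.** Fix $v$ and put $x=vc/2$. By (7),
$$\sigma(y')\ge\sigma(y)\min\{1,W(y')/W(y)\}\qquad\text{for all }y,y'.$$
If $W(y)\le xM$, averaging over $y'\sim q$ gives
$$1\ge\sigma(y)\,\frac{p\{W\le xM\}}{xM}.$$
By (6), for large $n$ we therefore have $\sigma\le vM$ on $\{W\le xM\}$. It follows that, for any fixed $x'>x$,
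$$e_{\nu^*}(Mv)\le\nu^*\{W>xM\}\le Mq\{W>xM\}\le\frac{p\{xM<W\le x'M\}}x+\frac1{x'}.$$
The first term on the right tends to $0$ by (6), and $x'$ is arbitrary. Hence $e_{\nu^*}(Mv)\to0$.

Finally, $H_M\in\mathcal S_M$, and $\nu^*$ minimizes KL over $\mathcal C_M\supseteq\mathcal S_M$. The difference in Corollary 1 thus lies between $0$ and the right-hand side of (14) at $\nu=\nu^*$, so it tends to $0$. ∎
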